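\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algorithmic}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\oV}{\overline{V}}
\newcommand{\Chk}{\mathsf{check}}
\newcommand{\Rd}{\mathsf{read}}
\newcommand{\Gs}{\mathsf{guess}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bf The Minimax Sample Complexity of\\ Correlated Equilibria in Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Markov game with horizon $H$, $S$ states and $A$ actions per player, V-learning finds an $\epsilon$-correlated equilibrium (CE) in $\tO(H^5SA^2/\epsilon^2)$ episodes. The lower bound inherited from single-agent reinforcement learning is only $\Omega(H^3SA/\epsilon^2)$. We determine the optimal rate in two standard settings. With a simulator and any fixed number $m\ge2$ of players, learning a CE takes $\tilde\Theta(H^3SA(A+H)/\epsilon^2)$ samples. With two players who explore online, it takes $\tilde\Theta(H^3SA^2/\epsilon^2)$ episodes for small $\epsilon$, the same as learning a Nash equilibrium. Our lower bound applies to all algorithms and all $m\ge2$, so V-learning is optimal in $S$, $A$ and $\epsilon$ up to logarithmic factors.

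The simulator rate cannot be reached with the usual output policies. Markov policies, and the nested mixtures produced by V-learning, require $\tilde\Omega(H^4SA^2/\epsilon^2)$ samples. Our algorithm saves a factor $\min\{H,A\}$ by making recommendations accurate one at a time and withdrawing advice from any player who disobeys.
\end{abstract}

\section{Introduction}

Correlated equilibrium (CE) describes agents who coordinate through private advice: after hearing her recommendation, no agent wants to do anything else. A coarse correlated equilibrium (CCE) asks only that no agent wants to ignore the advice altogether. Both are basic objectives for multiagent reinforcement learning in general-sum games.

Jin, Liu, Wang and Yu \cite{JLWY} showed that both can be learned without paying for the joint action space. Their V-learning algorithm uses $\tO(H^5SA/\epsilon^2)$ episodes for a CCE and $\tO(H^5SA^2/\epsilon^2)$ episodes for a CE. The only lower bound they could offer for either task was the single-agent bound $\Omega(H^3SA/\epsilon^2)$.

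This leaves two gaps for CE. The first is the extra factor $A$. It enters through the swap regret of a bandit subroutine, but a learner that controls all the agents need not minimize regret at all. The second is the horizon. Existing analyses add up the incentive errors of the $H$ steps, so each step must be solved to accuracy about $\epsilon/H$. It is not clear that the expensive part of the problem needs this much accuracy. We therefore ask:
\begin{center}
\textbf{How many samples does it take to learn a correlated equilibrium of a Markov game?}
\end{center}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{Sample complexity of $\epsilon$-equilibria, for $\epsilon\le H/\mathrm{polylog}(A)$. The third row also assumes $\epsilon\le1/(HS)$. The upper bound in the last row is that of V-learning \cite{JLWY}. All other bounds are proved here.}\label{tab}
\begin{tabular}{|l|l|l|c|}
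\hline
\textbf{Access} & \textbf{Players} & \textbf{Objective} & \textbf{Calls or episodes}\\\hline\hline
Simulator & fixed $m\ge2$ & CE & $\tilde\Theta(H^3SA(A+H)/\epsilon^2)$\\\hline
Simulator & fixed $m\ge2$ & Markov CE & $\tilde\Theta(H^4SA^2/\epsilon^2)$\\\hline
Online & $m=2$ & CE or Nash & $\tilde\Theta(H^3SA^2/\epsilon^2)$\\\hline
Online & any $m\ge2$ & CE & $\tilde\Omega(H^3SA^2/\epsilon^2)$, \ $\tO(H^5SA^2/\epsilon^2)$\\\hline
\end{tabular}
\end{table}

Table \ref{tab} gives our answer. The factor $A^2$ is necessary, even for a centralized learner with a simulator and only two players. Thus CE is statistically harder than CCE, and no choice of bandit subroutine can remove this factor from V-learning.

The horizon behaves differently. With a simulator, a single agent already needs about $H^4SA/\epsilon^2$ samples, so one might expect $H^4SA^2/\epsilon^2$ for CE. We show that this is the rate for Markov policies, but that in general the $A^2$ term carries only $H^3$. If advice stops at the first act of disobedience, a player can exploit her recommendations only once. It then suffices that each recommendation be $\epsilon$-optimal given that it is made. Only the cheaper CCE constraints need higher accuracy. We design a stage solver that meets both requirements together, and our lower bounds show that each of the two resulting terms is unavoidable.

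Our algorithms are centralized. The simulator bounds are polynomial in $m$, so they avoid the curse of multiagents, but we prove tightness only for fixed $m$. For online learning with three or more players, the dependence on $H$ remains open.

\subsection{Related work}

\paragraph{Markov games.} Song, Mei and Bai \cite{SMB} independently obtained a CE guarantee of $\tO(H^6SA^2/\epsilon^2)$ episodes. The model-based method of \cite{LYBJ} uses $\tO(H^4S^2A^m/\epsilon^2)$ episodes. Markov equilibria were learned without the curse of multiagents in \cite{DGZ,WLBJ,CZD}. Closest to our algorithm is the work of Li, Chi, Wei and Chen \cite{LCWC}, who learn a Markov CCE from $\tO(mH^4SA/\epsilon^2)$ simulator calls, which is optimal for fixed $m$. We follow their plan of a backward pass with variance-dependent bonuses.

\paragraph{Strategic games.} Peng and Rubinstein \cite{PR} and Dagan et al.\ \cite{DDFG} gave fast algorithms for swap regret. As a consequence, a CE of constant accuracy can be found with a number of queries nearly linear in $A$ \cite{PR}. A quadratic lower bound therefore needs $\epsilon$ to shrink with $A$. The same papers prove swap regret lower bounds using adversaries built on trees, which suggested the shape of our hard instance. Those bounds do not constrain a learner that controls every player. The query lower bounds of \cite{HN,BB} concern deterministic algorithms or exact CE, and the near-quadratic bound of \cite{GR} concerns Nash equilibria. Recent hardness results for CE \cite{ADF1,ADF2} treat concave and polytope games, and the query bound in \cite{ADF2} restricts the support of the output.

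\paragraph{Punishment and regret minimization.} Sustaining a CE of a stochastic game by reacting to the first deviation is a classical idea, used by Solan and Vieille \cite{SV}. Stopping advice after a deviation is also familiar from extensive-form correlated equilibrium \cite{VF}. We use it to save samples. Our stage solver combines stationary distributions and sleeping experts \cite{HS,BM}, the Prod update \cite{CMS}, and the variable step sizes of Garg and K\"onemann \cite{GK}.

\paragraph{Single-agent RL.} We use the total variance argument of \cite{AMK} and the waiting-state construction of \cite{DMKV}. The exploration phase of our online algorithm is a version of RF-Express \cite{Men}. Exploring first and then collecting fresh data follows \cite{LYCF}.

\section{Preliminaries}

A Markov game has $m$ players, $H$ steps, $S$ states and a fixed initial state $s_1$. Each player has action set $[A]$. When the joint action $\ba$ is taken in state $s$ at step $h$, player $i$ receives the deterministic reward $r_{i,h}(s,\ba)\in[0,1]$, and the next state is drawn from $\P_h(\cdot|s,\ba)$.

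\paragraph{Policies and strategy modifications.} We use the definitions of \cite{JLWY}. A joint policy $\pi$ draws a seed $\omega$ at the start of the episode. At step $h$ it recommends $\pi_{i,h}(\omega,\tau_h)$ to player $i$, where $\tau_h=(s_1,\ba_1,\dots,s_h)$ is the history of states and of actions actually played. A strategy modification $\phi_i$ replaces the recommendation $a$ by $\phi_{i,h}(\tau_h,a)$. We write $V_i^\pi$ for the expected return of player $i$ when everyone obeys, and $V_i^{\phi_i\diamond\pi}$ for her return when she alone applies $\phi_i$.

A policy is \emph{Markov} if at each step it draws a fresh joint action from a distribution that depends only on $(h,s_h)$. It is \emph{state-based} if its recommendations depend only on $\omega$ and $s_1,\dots,s_h$. Markov policies and the output policy of V-learning are state-based.

\subsection{Learning objectives}

\begin{definition}
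A joint policy $\pi$ is an \textbf{$\epsilon$-CE} if $V_i^{\phi_i\diamond\pi}-V_i^\pi\le\epsilon$ for all $i$ and $\phi_i$.
\end{definition}

A product policy is an $\epsilon$-Nash equilibrium exactly when it is an $\epsilon$-CE \cite[Appendix A]{JLWY}. For a matrix game, an $\epsilon$-CE is a distribution on joint actions under which no player gains more than $\epsilon$ by applying a map to her own action.

An \emph{online} learner plays whole episodes from $s_1$. A learner with a \emph{simulator} may submit any $(h,s,\ba)$ and receives the rewards and one draw of the next state. We count episodes in the first model and calls in the second. A tilde hides factors polylogarithmic in $m,H,S,A,1/\epsilon$ and $1/\delta$, where $\delta$ is the failure probability.

\section{Multiplayer Markov Games with a Simulator}\label{sec:sim}

\subsection{Training algorithm}

The algorithm takes a class $\Phi$ of maps $[A]\to[A]$. For our main result, $\Phi$ consists of the $A$ constant maps. For a large absolute constant $c$, set
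\begin{equation}\label{eq:par}
\eta=\frac{\epsilon}{64H^2},\quad \iota=c\log\frac{mHSA}{\eta\delta},\quad
L=\Big\lceil\frac{\iota}{\eta^2H^2}\Big\rceil,\quad
n=\Big\lceil\frac{\iota+2\log|\Phi|}{\eta^2H}\Big\rceil,\quad J=\lceil\log_2(nA)\rceil+2 .
\end{equation}
We choose $c$ so that $\iota\ge2\log(A^2J+1)+\log(4mHS/\delta)$. For $\epsilon\le H$ we have $\eta H\le1/64$ and $n\ge H$.

A \emph{stage game} is a random vector $y\in[0,H]^m$ whose law depends on the joint action. Algorithm \ref{alg:main} moves backward in time. At each state it solves one stage game and records an optimistic value.

\begin{algorithm}[ht]
\caption{\textsc{Backward Pass}}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\oV_{i,H+1}\equiv0$ for all $i$.
\FOR{$h=H,\dots,1$ and each state $s$}
\STATE Consider the stage game $y_i=r_{i,h}(s,\ba)+\oV_{i,h+1}(s')$, where $s'\sim\P_h(\cdot|s,\ba)$.
\STATE Let $\mu_{h,s}$ be the output of \textsc{Stage\_Solver} on this game.
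\STATE Draw $n$ pairs $(y,y')$ of independent outcomes, each with its own $\ba\sim\mu_{h,s}$.
\STATE For each $i$, let $Z_i$ be the average of $y_i+6\eta(y_i-y_i')^2$ over these pairs.
\STATE Set $\oV_{i,h}(s)=\min\{H-h+1,\ Z_i+3\eta H\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{The \textsc{Stage\_Solver} subroutine.} For a joint action, or a distribution $\nu$ on joint actions, let $q_i(\nu)$ and $v_i(\nu)$ be the mean and variance of $y_i$. Let $\nu_i$ be the marginal of player $i$. Let $\varphi\diamond_i\nu$ be the result of applying the map $\varphi$ to her action. Appendix \ref{app:stage} describes the subroutine and proves the following guarantee.

\begin{proposition}\label{prop:stage}
\textsc{Stage\_Solver} uses at most $mA(n+1+mAJL)$ samples. With probability at least $1-\delta/(2HS)$, its output $\mu$ satisfies, for all $i\in[m]$, $a,b\in[A]$ and $\varphi\in\Phi$,
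\begin{align}
\sum_{\ba_{-i}}\mu(a,\ba_{-i})\,[q_i(b,\ba_{-i})-q_i(a,\ba_{-i})]&\le6\eta H^2\mu_i(a)+\frac{2\eta H^2}{nA},\label{eq:cond}\\
q_i(\varphi\diamond_i\mu)-q_i(\mu)&\le8\eta\,[v_i(\varphi\diamond_i\mu)+v_i(\mu)]+2\eta H.\label{eq:fine}
\end{align}
\end{proposition}

Up to its small last term, \eqref{eq:cond} says that every recommendation is $O(\epsilon)$-optimal given that it is made. A bound on average swap regret would not be enough, because a player could wait through the episode for a rare, badly wrong recommendation. Inequality \eqref{eq:fine} is accurate enough to be summed over $H$ steps.

\subsection{Output policy}

The distributions $\mu_{h,s}$ define a Markov policy $\mu$. The output policy $\hat\pi$ differs from $\mu$ only after a deviation. Its seed consists of independent draws $\ba^{h,s}\sim\mu_{h,s}$, one for each $(h,s)$. At step $h$ it recommends to player $i$
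\[
\hat\pi_{i,h}(\omega,\tau_h)=
\begin{cases}
a_i^{h,s_h}&\text{if she played }a_i^{h',s_{h'}}\text{ at every step }h'<h,\\
1&\text{otherwise.}
\end{cases}
\]
The other players do not change their behavior after a deviation. The deviator only loses her information about what they will do. Storing $\hat\pi$ takes no more space than storing $\mu$.

\subsection{Guarantees}

\begin{theorem}\label{thm:sim}
Let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $\Phi$ is the class of constant maps, then $\hat\pi$ is an $\epsilon$-CE. The number of simulator calls is
\[
\tO\big((m^2H^3SA^2+mH^4SA)/\epsilon^2\big).
\]
\item[(b)] If $\Phi$ is the class of all maps, then the Markov policy $\mu$ is an $\epsilon$-CE. The number of calls is $\tO((m^2H^3+mH^4)SA^2/\epsilon^2)$.
\end{enumerate}
\end{theorem}

For fixed $m$ and $A\le H$, part (a) learns a CE at the cost of solving a single-agent problem. Part (b) is included for comparison. As written, its solver enumerates all $A^A$ maps.

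\section{Two-player General-sum Markov Games}\label{sec:two}

With two players, a budget of order $A^2$ covers the whole joint action space, and the optimal online rate is attained by a model-based method. It has three phases.
\begin{itemize}
\item \emph{Exploration.} Play $K$ episodes with policies that seek rarely visited triples $(h,s,\ba)$.
\item \emph{Estimation.} Play the same $K$ policies again, and estimate the model from the new data only.
\item \emph{Planning.} Solve the estimated game by backward induction, choosing a CE of each stage game by a fixed rule.
\end{itemize}
The details are in Appendix \ref{app:two}.

\begin{theorem}\label{thm:two}
Let $m=2$, $\epsilon\in(0,H]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, this method returns a Markov $\epsilon$-CE after
\[
\tO\big(H^3SA^2/\epsilon^2+H^4S^2A^2/\epsilon\big)
\]
episodes. If a Nash equilibrium is chosen in each stage game, the output is an $\epsilon$-Nash equilibrium.
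\end{theorem}

The first term dominates when $\epsilon\le1/(HS)$. It improves on V-learning by a factor $H^2$ and on \cite{LYBJ} by a factor $HS$.

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $m\ge2$, $H\ge4$, $S\ge6$, $A\ge C$ and $0<\epsilon\le cH/\log^CA$. Suppose that, in every game with these dimensions, an algorithm returns an $\epsilon$-CE with probability at least $2/3$ using at most $T$ episodes or simulator calls.
\begin{enumerate}
\item[(a)] In either model, $T\ge cH^3SA^2/(\epsilon^2\log^CA)$.
\item[(b)] In the simulator model, if the output is always state-based, then $T\ge cH^4SA^2/(\epsilon^2\log^CA)$.
\item[(c)] In the simulator model, $T\ge cH^4SA/\epsilon^2$.
\end{enumerate}
These bounds hold even when the rewards are known.
\end{theorem}

Part (c) is the known single-agent bound (see \cite{LCWC}). We include it because the same proof gives it. Theorems \ref{thm:sim}--\ref{thm:lower} together yield Table \ref{tab}. Part (b) also shows that an optimal algorithm must output a policy that reacts to past actions. We have made no effort to reduce the exponent $C$.

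The proof places an independent hard matrix game at each state and step. Each game hides a key at every vertex of a binary tree with $N\approx A$ leaves. A key can be computed from data stored at the keys of its two children, and each piece of data is hidden among $N$ payoff entries. Finding the key of the root therefore takes about $N^2$ queries. The payoffs make both players trace out a recursive search for this key, and every approximate CE must give noticeable weight to the outcome in which the search has succeeded.

\section{Conclusion}

We have determined, up to logarithmic factors, the sample complexity of CE with a simulator for any fixed number of players, and online for two players at small $\epsilon$. Correlated equilibrium costs a second factor of $A$. With a simulator, that term carries one fewer power of $H$ than single-agent learning does, provided the output policy monitors obedience. Two questions remain: the horizon dependence of online learning with three or more players, and whether decentralized training can attain the optimal rates.

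\appendix

\section{Basic Lemmas}

\begin{lemma}[Concentration]\label{lem:conc}
Each of the following holds with probability at least $1-2e^{-\iota}$.
\begin{enumerate}
\item[(i)] If $\eta|Z-\E Z|\le1$, the average of $n$ independent copies of $Z$ is within $\eta\Var(Z)+\iota/(\eta n)$ of $\E Z$.
\item[(ii)] If $Y_1,\dots,Y_K\in[0,B]$ are adapted, each of $\sum_kY_k$ and $\sum_k\E[Y_k\mid\text{past}]$ is at most twice the other plus $2B\iota$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply the exponential Markov inequality. For (i) use $e^x\le1+x+x^2$ on $[-1,1]$. For (ii) use $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.
\end{proof}

\begin{lemma}[Total variance]\label{lem:drift}
Let $X_1,\dots,X_{k+1}\in[0,H]$ be adapted and let $\Delta_h=X_{h+1}-X_h$. Write $\E_h$ and $\Var_h$ for the mean and variance given the past up to time $h$. Suppose that $\E_h\Delta_h\le\kappa\Var_h(\Delta_h)+\zeta_h$, where $\zeta_h\ge0$ and $0\le\kappa H\le1/4$. Then
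\[
\E[X_{k+1}-X_1]\le2\kappa H^2+2\,\E\sum_h\zeta_h .
\]
\end{lemma}
\begin{proof}
Let $W=\E\sum_h\Var_h(\Delta_h)$ and $Z=\E\sum_h\zeta_h$. Telescoping $(H-X_h)^2$ gives $\sum_h\Delta_h^2\le H^2+2\sum_h(H-X_h)\Delta_h$. Taking expectations, $W\le H^2+2H(\kappa W+Z)$, and so $W\le2H^2+4HZ$. The total drift is at most $\kappa W+Z\le2\kappa H^2+2Z$.
\end{proof}

Applied to $H-X_h$, the lemma bounds downward drift in the same way.

\begin{lemma}[Guessing]\label{lem:guess}
Let $x$ be uniform on a set of size $M$. The distinct elements of a fixed list are tried in order until $x$ is hit or the list ends. If $q$ is the number of tries, then $\Pr(\text{hit})\le2\E q/M$.
\end{lemma}
\begin{proof}
For a list of length $k\le M$, we have $\Pr(\text{hit})=k/M$ and $\E q=\sum_{j=0}^{k-1}(1-j/M)\ge k/2$.
\end{proof}

\section{Proofs for the Simulator Setting}

Write $q_{i,h,s}$ and $v_{i,h,s}$ for the means and variances in the stage game at $(h,s)$. Given the work done at later steps, this stage game is fixed, and its outcomes lie in $[0,H-h+1]$.

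\begin{lemma}[Optimism and pessimism]\label{lem:opt}
With probability at least $1-\delta$, for all $i,h,s$, inequality \eqref{eq:cond} holds and
\begin{align}
\oV_{i,h}(s)&\ge q_{i,h,s}(\varphi\diamond_i\mu_{h,s})-8\eta\,v_{i,h,s}(\varphi\diamond_i\mu_{h,s})\qquad\text{for all }\varphi\in\Phi,\label{eq:opt}\\
\oV_{i,h}(s)&\le q_{i,h,s}(\mu_{h,s})+15\eta\,v_{i,h,s}(\mu_{h,s})+4\eta H.\label{eq:pess}
\end{align}
\end{lemma}
\begin{proof}
Let $q$ and $v$ be the mean and variance of $y_i$ under $\mu_{h,s}$. The variable $y_i+6\eta(y_i-y_i')^2$ lies in $[0,2H]$. Its mean is $q+12\eta v$, and its variance is at most $2v+144\eta^2H^2v\le3v$. Since $\iota/(\eta n)\le\eta H$, Lemma \ref{lem:conc}(i) gives
\[
q+9\eta v+2\eta H\ \le\ Z_i+3\eta H\ \le\ q+15\eta v+4\eta H .
\]
By a union bound, these inequalities and Proposition \ref{prop:stage} hold everywhere with probability at least $1-\delta$. The right inequality gives \eqref{eq:pess}. The left one and \eqref{eq:fine} give \eqref{eq:opt} unless $\oV_{i,h}(s)=H-h+1$, in which case \eqref{eq:opt} is trivial.
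\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sim}]
The algorithm makes at most $HS[mA(n+1+mAJL)+2n]$ calls. By \eqref{eq:par}, this gives both sample bounds. Fix a player $i$ and work on the event of Lemma \ref{lem:opt}.

Start the game at any $(h_0,s)$. Let $X_h$ be her reward from steps $h_0,\dots,h-1$ plus $\oV_{i,h}(s_h)$. Then $X_h\in[0,H]$, and its increment is $y_i-\oV_{i,h}(s_h)$. Lemma \ref{lem:drift} has two consequences.
\begin{enumerate}
\item[(I)] Suppose that at each step she applies to a fresh draw from $\mu_{h,s_h}$ a map in $\Phi$, chosen as a function of the past. By \eqref{eq:opt}, her expected return is at most $\oV_{i,h_0}(s)+16\eta H^2$.
\item[(II)] Suppose that everyone follows $\mu$. By \eqref{eq:pess}, her expected return is at least $\oV_{i,h_0}(s)-38\eta H^2$.
\end{enumerate}
If $\Phi$ contains all maps, (I) covers every modification of $\mu$. The gain is then at most $54\eta H^2\le\epsilon$, which proves (b).

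For (a), fix a modification $\phi_i$ of $\hat\pi$. Couple the modified and obedient episodes until her first deviation. Consider a history $\tau_h$, ending in $s$, along which she has obeyed. The joint recommendation has law $\mu_{h,s}$ given this history. Let $B(\tau_h)$ be the set of recommendations $a$ with $\phi_{i,h}(\tau_h,a)\ne a$.

Suppose the joint recommendation is $(a,\ba_{-i})$ with $a\in B(\tau_h)$, and she plays $b=\phi_{i,h}(\tau_h,a)$. From then on her recommendation is constant and the others follow $\mu$. At each later step she therefore applies a constant map chosen from the past. By (I), her return from step $h$ is at most $q_{i,h,s}(b,\ba_{-i})+16\eta H^2$. By (II), obeying would return at least $q_{i,h,s}(a,\ba_{-i})-38\eta H^2$. Summing over $a\in B(\tau_h)$ with \eqref{eq:cond}, the gain from first deviations at this history is at most
\[
60\eta H^2\cdot\Pr(a\in B(\tau_h)\mid\tau_h)+2\eta H^2/n .
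\]
Now weight by the probability of reaching $\tau_h$ obediently, and sum over histories and steps. The first deviation occurs at most once, so the first terms add up to at most $60\eta H^2$. Hence
\[
V_i^{\phi_i\diamond\hat\pi}-V_i^{\hat\pi}\le60\eta H^2+2\eta H^3/n\le62\eta H^2\le\epsilon.\qedhere
\]
\end{proof}

\section{Proofs for Two-player Online Learning}\label{app:two}

In this section $\iota=c\log(2HSAK/\delta)$ for a large constant $c$, and $n_0=32H^2S\iota$. The concentration events below hold together with probability at least $1-\delta$, and we work on their intersection.

\paragraph{Exploration.} Let $N_h^k(s,\ba)$ and $\hat\P_h^k$ be the visit counts and empirical transitions before episode $k$. Define
\[
u_h^k=\min\{1,n_0/N_h^k\},\qquad b_h^k=\min\{H,n_0/N_h^k\},
\]
where $n_0/0=\infty$. Starting from $f_{H+1}^k=0$, compute
\[
W_h^k=\min\big\{H,\ 2b_h^k+(1+1/H)\hat\P_h^kf_{h+1}^k\big\},\qquad f_h^k(s)=\max_{\ba}W_h^k(s,\ba).
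\]
In episode $k$, play the greedy joint policy $\pi^k$. Let $N_h$ and $u_h$ denote the values after $K$ episodes.

\begin{lemma}[Coverage]\label{lem:cover}
Every joint policy $\pi$ satisfies $\E_\pi\sum_hu_h(s_h,\ba_h)=O(HSA^2n_0\iota/K)$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:conc}(i), with $\eta=1/(2H)$, to every transition probability and every sample size up to $K$. Summing over next states shows that, for all $f\in[0,H]^S$,
\[
|(\hat\P_h^k-\P_h)f|\le\P_hf/(2H)+n_0/(2N_h^k).
\]
Wherever $b_h^k<H$, this yields
\[
\P_hf\le(1+1/H)\hat\P_h^kf+b_h^k,\qquad(1+1/H)\hat\P_h^kf\le(1+2/H)\P_hf+b_h^k .
\]
By the first inequality, either $W_h^k=H$ or $W_h^k\ge u_h^k+\P_hf_{h+1}^k$. Backward induction gives $f_1^k(s_1)\ge\E_\pi\sum_hu_h^k\ge\E_\pi\sum_hu_h$ for every $\pi$.

By the second inequality, $W_h^k\le3b_h^k+(1+2/H)\P_hf_{h+1}^k$, which is also true where $b_h^k=H$. Hence $f_1^k(s_1)\le3e^2\,\E_{\pi^k}\sum_hb_h^k$. The bonuses actually collected in $K$ episodes add up to at most $HSA^2(H+n_0(1+\log K))$. Lemma \ref{lem:conc}(ii) with $B=H^2$ then gives $\sum_kf_1^k(s_1)=O(HSA^2n_0\iota)$. Divide by $K$.
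\end{proof}

\paragraph{Estimation.} Call $(h,s,\ba)$ \emph{known} if $N_h(s,\ba)\ge n_0$. Replay $\pi^1,\dots,\pi^K$, and let $N_h'$ be the new counts. The conditional visit probabilities have the same sum in the two phases. Two applications of Lemma \ref{lem:conc}(ii) give $N_h\le4N_h'+6\iota$. Thus every known triple receives at least $\lceil N_h/8\rceil$ new samples. Estimate its transition from the first $\lceil N_h/8\rceil$ of them, and use its observed reward. For other triples use reward zero and a fixed next state.

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $\hat V_{i,h}$ be the values found by backward induction, and let $\hat q_{i,h}$ be the estimated stage payoffs. Put $q_{i,h}=r_{i,h}+\P_h\hat V_{i,h+1}$ and $\eta=\epsilon/(8H^2)$.

Condition on the exploration phase, and generate the replay from independent stacks of next states, one stack per triple. The numbers $\lceil N_h/8\rceil$ are now fixed, and we may define the estimates directly from the stacks. Then $\hat V_{i,h+1}$ depends only on stacks at steps after $h$, so it is independent of the stacks at step $h$. Lemma \ref{lem:conc}(i) for known triples, and the trivial bound $H$ for the others, give
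\[
|\hat q_{i,h}-q_{i,h}|\le\eta\Var_{\P_h}(\hat V_{i,h+1})+\zeta_h,\qquad
\zeta_h:=\Big(\frac{8\iota}{\eta n_0}+H\Big)u_h .
\]
By Lemma \ref{lem:cover}, every joint policy satisfies $\E\sum_h\zeta_h\le Z$, where
\[
Z=O\Big(\frac{H^3SA^2\iota^2}{\epsilon K}+\frac{H^4S^2A^2\iota^2}{K}\Big).
\]
Let $X_h$ be player $i$'s reward before step $h$ plus $\hat V_{i,h}(s_h)$. The output plays a CE of $\hat q_h$ at every state. Under any modification, the conditional mean of $\hat q_{i,h}$ given the history is therefore at most $\hat V_{i,h}(s_h)$, with equality under obedience. By the law of total variance, $\E_h\Delta_h\le\eta\Var_h(\Delta_h)+\E_h\zeta_h$ under any modification. Under obedience the same bound holds for $-\E_h\Delta_h$.

Applying Lemma \ref{lem:drift} in both directions bounds the gain by $4\eta H^2+4Z=\epsilon/2+4Z$. This is at most $\epsilon$ for $K$ of the stated order. If the stage solutions are Nash equilibria, the output is a product policy.
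\end{proof}

\section{Proofs of the Lower Bounds}

We first construct a matrix game. A \emph{query} reveals both players' payoffs at one pair of actions.

\begin{proposition}\label{prop:hard}
Let $D$ be a sufficiently large integer, $N=2^D$ and $\epsilon_0=D^{-50}$. There is a random two-player game with payoffs in $[-3,3]$ and $A_0$ actions per player, where $N\le A_0=O(D^5N)$, together with a random string $w^\star$, such that:
\begin{enumerate}
\item[(i)] a fixed rule recovers $w^\star$ from every $\epsilon_0$-CE;
\item[(ii)] an algorithm making $Q$ queries in expectation outputs $w^\star$ with probability at most $8Q/N^2+1/8$.
\end{enumerate}
\end{proposition}

\subsection{The hard game}

Set $R=32D^2$, $\rho=1/(12D)$, $\bar\rho=1-2\rho$, $\gamma=D^{-10}$ and $\beta=D^{-25}$.

\paragraph{Secrets.} Take a complete binary tree of height $D$. A vertex $v$ has height $d(v)$ and, if it is internal, children $v0$ and $v1$. A \emph{cell} is a pair $(v,w)$ with $w\in\{\pm1\}^{d(v)}$, so a leaf has one cell. Draw the following independently and uniformly:
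\begin{itemize}
\item for each vertex, a \emph{key} $w_v\in\{\pm1\}^{d(v)}$ and a \emph{mask} $x_v\in[R]^{d(v)}$;
\item for each cell $c$, an \emph{address} $\alpha(c)\in[N]$.
\end{itemize}
The \emph{shares} of the children of $v$ are $z_{v0}=x_v$ and $z_{v1}=x_v+w_v$, so that $w_v=z_{v1}-z_{v0}$. The cell $(v,w_v)$ is \emph{true}. It contains a mark saying so and, unless $v$ is the root, the share $z_v$. All other cells are blank. Let $w^\star$ be the key of the root. Locating one cell by solving other problems is in the spirit of cheat sheets \cite{ABK}.

\paragraph{Moves.} Every move has a \emph{position}. There are $N$ \emph{pool moves} $1,\dots,N$, each of which is its own position. The other positions are called \emph{nodes}, and their moves are as follows.
\begin{itemize}
\item At $\Chk(v)$ there are two \emph{options}. A player may \emph{pass}, or she may \emph{claim} a cell $(v,w)$.
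\item At $\Rd(u,k)$, where $u$ is a child of $v$ and $k\le d(v)$, she chooses a cell $(u,w)$ and a digit $z\in\{0,\dots,R+1\}$.
\item At $\Gs(v)$ she chooses a cell $(v,w)$.
\end{itemize}
Claims, reads and guesses \emph{name} the chosen cell. Such a move is \emph{true} if its cell is true and, for a read, $z=z_{u,k}$. Otherwise it is \emph{false}.

The node $\mathrm{next}(a)$ that follows a move $a$ is defined as follows. A pass at $v$ leads to $\Chk(v0)$, or to $\Gs(v)$ if $v$ is a leaf. A claim at $v0$ leads to $\Chk(v1)$. A claim at $v1$ leads into the chain
\[
\Rd(v0,1),\dots,\Rd(v0,d(v)),\ \Rd(v1,1),\dots,\Rd(v1,d(v)),\ \Gs(v),
\]
in which every read leads to the following node. Guesses, pool moves and claims at the root have no next node.

The nodes form a tree rooted at $o=\Chk(\text{root})$, of depth at most $2D+3\le3D$. For a node $n$, put $p(n)=\rho\bar\rho^{\,\mathrm{depth}(n)}\in[\rho/2,\rho]$. The \emph{path} of a non-pool move is the sequence of nodes from $o$ to its position.

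Define a random map $\Lambda$ on moves:
\begin{itemize}
\item with probability $\rho$, $\Lambda(a)$ is the pass at the root;
\item with probability $\rho$, it is the pool move $\alpha(c)$, where $c$ is the cell named by $a$;
\item with probability $\bar\rho$, it is a fixed move at $\mathrm{next}(a)$.
\end{itemize}
If the required cell or next node does not exist, $\Lambda(a)$ is pool move $1$.

\paragraph{Tests.} A \emph{test} is a pair $t=(f_t,g_t)$ of functions on moves, where $f_t$ depends only on the position. Any function $f$ on nodes, extended by zero to the pool, defines a test with
\[
g(a)=\E f(\Lambda(a))-f(a)=\rho f(o)+\bar\rho f(\mathrm{next}(a))-f(a).
\]
The middle term is zero if $a$ has no next node. This $g$ does not depend on the secrets. The following tests are \emph{available} with a move $b$.
\begin{enumerate}
\item[(T1)] With every $b$: the null test $f=0$, the tests $f=\pm\one_o$, and $f=F$. Here $F(o)=0$, and $F(n)=\bar\rho^{\,-\mathrm{depth}(n)}$ at all other nodes.
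\item[(T2)] The tests $f=\pm\one_n$ for each node $n$ on the path of $b$.
\item[(T3)] If $b$ is at a check node: $f=-\one_{T(b)}$. Here $T(b)$ is the set of nodes below the option that $b$ does not take.
\item[(T4)] If $b$ names a cell $c$: $f(a)=\one[a=\alpha(c)]$ and $g(a)=\rho\one[a\text{ names }c]-\one[a=\alpha(c)]$.
\end{enumerate}
Every test satisfies $|f|,|g|\le2$ and $g(a)\le\E f(\Lambda(a))-f(a)$.

\paragraph{Payoffs.} Define a function $r(a,b)$ as follows. If $a$ is a claim or read naming $c$, then
\[
r(a,b)=-\gamma+\one[b\text{ names }c]-\rho^{-1}\one[a\text{ is false and }b=\alpha(c)].
\]
If $a$ is the guess $(v,w)$, and $b$ is a move with digit $z$ at $n=\Rd(u,k)$ for a child $u$ of $v$, then
\[
r(a,b)=\begin{cases}-w_kz/p(n)&\text{if }u=v0,\\ \phantom{-}w_kz/p(n)&\text{if }u=v1.\end{cases}
\]
In all other cases $r(a,b)=0$. Thus $|r|=O(D^3)$.

An \emph{action} is a move together with the label of an available test. The game is symmetric, and playing $(a,t)$ against $(b,t')$ pays
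\[
U\big((a,t),(b,t')\big)=f_{t'}(a)+\beta\,[\,r(a,b)+g_t(b)\,].
\]
For large $D$ this lies in $[-3,3]$. There are $N$ cells at each height, hence $O(D^2RN)$ moves. Each move has $O(D)$ tests, so $A_0=O(D^5N)$.

\subsection{Every equilibrium reveals the key}

\begin{proof}[Proof of Proposition \ref{prop:hard}(i)]
Fix the secrets, and let $((a,t),(b,t'))$ be drawn from an $\epsilon_0$-CE. Note that $\epsilon_0=\beta^2$. Every statement below also holds with the players exchanged.

\emph{Step 1: two consequences of equilibrium.} For every choice $b\mapsto t(b)$ of available tests, and every position-preserving map $\varphi$ on moves, we claim that
\begin{align}
\E\,g_{t(b)}(a)&\le\gamma^2,\label{eq:E1}\\
\E\,[r(\varphi(a),b)-r(a,b)]&\le\gamma^2.\label{eq:E2}
\end{align}
The randomized deviation $(a,t)\mapsto(\Lambda(a),\text{null})$ gains at least $\E g_{t'}(a)-O(\beta D^3)$. Hence $\E g_{t'}(a)\le O(\beta D^3)$, and likewise $\E g_t(b)\le O(\beta D^3)$. The deviation $(b,t')\mapsto(b,t(b))$ gains $\beta\,\E[g_{t(b)}(a)-g_{t'}(a)]$. The deviation $(a,t)\mapsto(\varphi(a),\text{null})$ leaves $f_{t'}$ unchanged and gains $\beta\,\E[r(\varphi(a),b)-r(a,b)-g_t(b)]$. Both gains are at most $\beta^2$. So the left sides of \eqref{eq:E1} and \eqref{eq:E2} are at most $O(\beta D^3)\le\gamma^2$.

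\emph{Step 2: false claims and disagreements are rare.} Let $X$ be any set of false claims and false reads. Apply \eqref{eq:E1} with the players exchanged, using (T4) on $X$ and the null test elsewhere. This gives
\begin{equation}\label{eq:false}
\E\big[\one[a\in X]\,(r(a,b)+\gamma)\big]\le\gamma^2/\rho .
\end{equation}
In \eqref{eq:E2}, replace every false claim by a pass. Together with \eqref{eq:false}, this shows $\Pr(a\text{ is a false claim})=O(D\gamma)$. Replacing every pass by the true claim instead shows
\begin{equation}\label{eq:pass}
\Pr(\text{for some $v$, $a$ passes at $v$ and $b$ names }(v,w_v))\le2\gamma .
\end{equation}
Hence $a$ and $b$ take opposite options at a common check node with probability $O(D\gamma)$.

\emph{Step 3: each player follows the other's path.} Say that $a$ \emph{leaves} the path of $b$ if $a$ is at a check node and the position of $b$ lies in $T(a)$. The test (T3) available with $a$ satisfies
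\[
g(b)\ge2\rho\,\one[a\text{ leaves the path of }b]-\one[b\text{ takes the opposite option at the node of }a].
\]
By \eqref{eq:E1} and Step 2, $a$ leaves the path of $b$ with probability $O(D^2\gamma)$.

Fix a move $b$ with path $n_0,n_1,\dots$. Write $\Pr(b)$ for its probability, and $\Pr(\cdot\,;b)$ for a joint probability with it. Define
\[
e_j(b)=\Pr(a\text{ at }n_j;\,b)-p(n_j)\Pr(b),\qquad
\ell_j(b)=\Pr(a\text{ at $n_j$ and leaves the path of }b;\,b).
\]
For the test $\one_{n_j}$, the contribution of $b$ to $\E g(a)$ is $-e_0(b)$ if $j=0$. For $j\ge1$ it is
\[
\bar\rho\,e_{j-1}(b)-\bar\rho\,\ell_{j-1}(b)-e_j(b).
\]
Fix $j$ and choose the sign of the test separately for each $b$ of depth at least $j$. By \eqref{eq:E1}, the absolute values of these contributions add up to at most $\gamma^2$. Since $\sum_{b,j}\ell_j(b)=O(D^2\gamma)$, induction on $j$ gives $\sum_b|e_j(b)|=O(D^2\gamma)$. Thus
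\begin{equation}\label{eq:err}
\sum_b\mathrm{err}(b)=O(D^3\gamma),\qquad\text{where }\ \mathrm{err}(b)=\sum_j\big(|e_j(b)|+\ell_j(b)\big).
\end{equation}
In particular, for any check node $n$ strictly above $b$,
\begin{equation}\label{eq:follow}
\Pr(a\text{ is at $n$ and takes the option leading to }b;\,b)\ge\tfrac\rho2\Pr(b)-\mathrm{err}(b).
\end{equation}

\emph{Step 4: false reads are rare.} Let $X$ be the set of false reads. The node $\Rd(u,k)$ lies below the claim option at $\Chk(u)$. By \eqref{eq:err} and \eqref{eq:follow} with the players exchanged, and by Step 2, the probability that $a\in X$ and $b$ is the true claim at the corresponding $u$ is at least $\frac\rho2\Pr(a\in X)-O(D^3\gamma)$. Replace each false read by the true move at its node. By \eqref{eq:false}, the gain in \eqref{eq:E2} is at least this probability minus $\gamma^2/\rho$. Therefore $\Pr(a\in X)=O(D^4\gamma)$.

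\emph{Step 5: guesses are rare.} Replace each false guess $a=(v,w)$ by $(v,w_v)$. All read nodes of the children of $v$ lie on the path of $a$. Suppose first that, given $a$, the move $b$ were at each such node $n$ with probability exactly $p(n)$ and were always true there. The conditional gain would be
\[
\langle w_v-w,\ z_{v1}-z_{v0}\rangle=\langle w_v-w,\ w_v\rangle\ge2 .
\]
Since $|r|=O(D^3)$, Step 4 and \eqref{eq:err} show that the actual total gain differs from this idealized total by $O(D^7\gamma)$. So false guesses have probability $O(D^7\gamma)$.

A true guess at $v$ names $(v,w_v)$ and lies below the pass option at $\Chk(v)$. By \eqref{eq:pass}, \eqref{eq:err} and \eqref{eq:follow}, true guesses have probability $O(D^4\gamma)$.

\emph{Step 6: the root key is claimed.} For the test $F$, the function $g$ equals $1$ at the root pass, is at least $-2$ at guesses, and vanishes elsewhere. By \eqref{eq:E1} and Step 5, the root pass has probability $O(D^7\gamma)$. The test $\one_o$ gives $\Pr(a\text{ at }o)\ge\rho-\gamma^2$. The true root claim therefore has probability at least $\rho-O(D^{-3})$, while all false claims together have probability $O(D^{-9})$. So $w^\star$ is the key in the most likely root claim of player 1.
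\end{proof}

\subsection{The key is hard to find}

\begin{proof}[Proof of Proposition \ref{prop:hard}(ii)]
A pair of actions has known default payoffs unless one move names a cell $c$ and the other is the pool move $\alpha(c)$. In that case, say that the query \emph{opens} $c$. Its payoffs are then determined by the content of $c$.

Fix a cell $c$, and condition on the algorithm's coins and on all secrets except $\alpha(c)$. Until $c$ is opened, the run does not depend on $\alpha(c)$. Each query tries at most one address of one cell. Summing Lemma \ref{lem:guess} over cells, at most $2Q/N$ cells are opened in expectation. We may therefore treat the addresses as internal coins, and view the algorithm as one that opens cells directly. Let it also open the root cell that it outputs. If $q_v$ counts the opened cells of $v$, then $\sum_v\E q_v\le2Q/N+1$.

Call $v$ \emph{found} once its true cell is opened. Call it \emph{early} if it is a found leaf, or if it is found while one of its children has not yet been found. A vertex that is found but not early has both children found. So if the root is found, every leaf has an early ancestor, possibly itself. Hence
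\begin{equation}\label{eq:early}
N\Pr(\text{root is found})\le\sum_v2^{d(v)}\Pr(v\text{ is early}).
\end{equation}
A leaf is early with probability at most $\E q_v$. Now let $v$ be internal, with $d=d(v)$.

Condition on the coins, all masks and all keys except $w_v$. Only two things still depend on $w_v$: the location of the true cell of $v$, and the content of the true cell of $v1$. Until one of these is opened, the algorithm tries a fixed list of cells of $v$. By Lemma \ref{lem:guess}, $v$ is found before $v1$ with probability at most $2\E q_v/2^d$.

Next condition on the coins, the keys and masks of all other vertices, and $z_{v1}$. Except with probability at most $2d/R$, all coordinates of $z_{v1}$ lie in $\{2,\dots,R-1\}$. In that case $w_v$ is still uniform. The same argument shows that $v$ is found before $v0$ with probability at most $2\E q_v/2^d+2d/R$.

There are $N/2^d$ vertices of height $d$. The right side of \eqref{eq:early} is therefore at most
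\[
4\sum_v\E q_v+ND(D+1)/R\le8Q/N+4+N/16 .
\]
For $N\ge64$, this proves the claim.
\end{proof}

\subsection{From queries to samples}

Consider a random table with $M$ entries, each a pair $(U_1,U_2)\in[-3,3]^2$. A \emph{draw} from an entry returns two fresh independent bits with means $\frac12+\lambda U_1$ and $\frac12+\lambda U_2$.

\begin{lemma}\label{lem:noise}
Suppose that a task requires at least $\theta M$ exact queries in expectation, where $0<\theta\le1$. If $0<\lambda\le\theta/40$, then it requires at least $\theta^3M/(6400\lambda^2)$ draws in expectation.
\end{lemma}
\begin{proof}
Let $k=\lfloor\theta^2/(1600\lambda^2)\rfloor\ge1$, and let $P_u$ be the law of $k$ independent bits with mean $\frac12+\lambda u$. The probability of each string is log-concave in $u$. Hence $P_u\ge\min\{P_{-3},P_3\}$ pointwise for all $u\in[-3,3]$. We can thus write $P_u=(1-\Delta)P_*+\Delta P_u'$, where $P_*$ does not depend on $u$ and $\Delta$ is the total variation distance between $P_{-3}$ and $P_3$. Pinsker's inequality gives $\Delta\le10\lambda\sqrt k\le\theta/4$.

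An algorithm that makes $T$ draws in expectation can now be simulated exactly. For each entry and each player, toss a coin with bias $\Delta$. On tails, generate the first $k$ bits from $P_*$. On heads, query the entry and use $P_u'$. Also query any entry that is drawn more than $k$ times, and generate its further bits directly. The expected number of queries is at most $2\Delta M+T/k\le\theta M/2+T/k$. So $T\ge k\theta M/2$, and $k\ge\theta^2/(3200\lambda^2)$.
\end{proof}

\subsection{Embedding in a Markov game}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take the largest $D$ with $A_0\le A$. Then $D\le\log_2A$ and $N=\Omega(A/D^5)$. Surplus actions duplicate existing ones and are identified with them. Players $3,\dots,m$ have no influence and no reward.

Let $H_0=\lfloor H/4\rfloor$, $S_0=S-5$ and $G=H_0S_0$. There is an initial waiting state, there are $S_0$ play states, and there are four absorbing states labeled by $\{0,1\}^2$. Assign an independent copy $U^{h,s}$ of the hard game to each play state $s$ and each step $h\in\{2,\dots,H_0+1\}$. The episode \emph{resolves} at $(h,s)$ by making a draw from the entry of $U^{h,s}$ that is played, and moving to the absorbing state labeled by the two bits. We use
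\[
\lambda=88\epsilon/(H_0\epsilon_0).
\]
In an absorbing state, during the last $H_0$ steps, player $i\in\{1,2\}$ receives the $i$th bit as her reward. All other rewards are zero. We use two versions of the remaining dynamics, in both of which the actions play no role.
\begin{itemize}
\item \emph{Announced version.} The episode waits until a uniformly random step $h\in\{2,\dots,H_0+1\}$, is then at a uniformly random play state, and resolves there.
\item \emph{Unannounced version.} At each step $h\in\{2,\dots,H_0+1\}$, an unresolved episode is at a fresh uniformly random play state, and resolves with probability $1/H$. It cannot resolve later.
\end{itemize}
In either version, the episode resolves at any given $(h,s)$ with probability at least $1/(11G)$.

For a policy $\pi$, let $\mu^{h,s}$ be the law of the first two players' actions given that the episode is at $(h,s)$. The dynamics before resolution are known, so $\mu^{h,s}$ can be computed from $\pi$ without the secrets. Let $\mathrm{gap}_i^{h,s}\ge0$ be player $i$'s largest gain against $\mu^{h,s}$ in the matrix game $U^{h,s}$.

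Let player $i$ apply her best map at every play state and obey elsewhere. In the announced version she deviates at most once, and later actions are irrelevant. In the unannounced version with state-based $\pi$, her deviations change no recommendation before resolution. In both cases she gains at least
\[
\frac{H_0\lambda}{11G}\sum_{h,s}\mathrm{gap}_i^{h,s}.
\]
If $\pi$ is an $\epsilon$-CE, the average of $\mathrm{gap}_1^{h,s}+\mathrm{gap}_2^{h,s}$ is therefore at most $\epsilon_0/4$. So at least three quarters of the $\mu^{h,s}$ are $\epsilon_0$-CE. By Proposition \ref{prop:hard}(i), the learner recovers at least half of the $G$ root keys in expectation.

Apply Proposition \ref{prop:hard}(ii) to each copy, treating the others as internal randomness. Recovering half the keys takes at least $GN^2/32$ exact queries in expectation. The table has $M=GA_0^2$ entries, so Lemma \ref{lem:noise} applies with $\theta=N^2/(32A_0^2)=\Omega(D^{-10})$. Its condition on $\lambda$ holds when $\epsilon\le cH/D^{60}$. The expected number of draws is thus
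\[
\Omega\Big(\frac{GN^2}{\lambda^2D^{20}}\Big)=\Omega\Big(\frac{H^3SA^2}{\epsilon^2D^{130}}\Big).
\]
In the announced version, an episode or a call makes at most one draw. This proves (a). In the unannounced version, a call makes a draw with probability at most $1/H$. This proves (b).

For (c), use the unannounced version with $\epsilon_0=1/3$ and simpler stage payoffs. Let $U_2^{h,s}=0$, and let $U_1^{h,s}$ indicate whether player 1 takes a uniformly random secret action. Only her actions matter, so the bound on her gain holds for every policy. An $\epsilon_0$-CE puts weight at least $2/3$ on the secret action, so the learner again recovers half the secrets. By Lemma \ref{lem:guess}, this takes at least $G(A/4-1)\ge GA/8$ queries to a table with $GA$ entries. Lemma \ref{lem:noise} gives $\Omega(GA/\lambda^2)$ draws, and hence $\Omega(H^4SA/\epsilon^2)$ calls.
\end{proof}

\section{The Stage Solver}\label{app:stage}

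The solver outputs a weighted average of product distributions. Each player has experts who bet that certain deviations are profitable. Her distribution is chosen so that their bets cancel. A round receives a small weight if it uses an action that has so far been rare, which makes the solver spend more rounds on such actions.

Let $\Sigma=\{2^j/A:0\le j<J\}$. Each player $i$ has an expert $(a,b,\sigma)$ for all $a,b\in[A]$ and $\sigma\in\Sigma$, with initial wealth $1$. She also has an expert $\varphi$ for each $\varphi\in\Phi$, with initial wealth $1/|\Phi|$. Her experts start with total wealth $E_0=A^2J+1$. We write $X_{t,i}(e)$ for the wealth of expert $e$ before round $t$.

\begin{algorithm}[ht]
\caption{\textsc{Stage\_Solver}}\label{alg:stage}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$ while $\sum_{\tau<t}w_\tau<n$}
\STATE For each $(i,a)$, let $\sigma_{t,i}(a)$ be the smallest element of $\Sigma$ exceeding $\sum_{\tau<t}w_\tau p_{\tau,i}(a)$.
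\STATE For each $i$, let $p_{t,i}$ be the stationary distribution of the chain on $[A]$ with transition rates
\[
c_{t,i}(a,b)=\frac{L\,X_{t,i}(a,b,\sigma_{t,i}(a))}{\sigma_{t,i}(a)}+\sum_{\varphi:\,\varphi(a)=b}X_{t,i}(\varphi).
\]
\STATE Let $w_t\le\min\{1,\,n-\sum_{\tau<t}w_\tau\}$ be maximal subject to
\[
x_{t,i}(a):=Lw_tp_{t,i}(a)/\sigma_{t,i}(a)\le1\quad\text{for all }(i,a).
\]
\STATE For each $(i,b)$, draw $\ba_{-i}\sim\prod_{j\ne i}p_{t,j}$, and observe player $i$'s outcome $y_{t,i}(b)$ at $(b,\ba_{-i})$.
\STATE Multiply each wealth $X_{t,i}(e)$ by $1+z_{t,i}(e)$, where
\begin{align*}
z_{t,i}(a,b,\sigma)&=\eta\,\one[\sigma=\sigma_{t,i}(a)]\,x_{t,i}(a)\,[y_{t,i}(b)-y_{t,i}(a)],\\
z_{t,i}(\varphi)&=\textstyle\eta\,w_t\sum_ap_{t,i}(a)\,[y_{t,i}(\varphi(a))-y_{t,i}(a)].
\end{align*}
\ENDFOR
\STATE Output $\mu=\frac1n\sum_tw_t\prod_ip_{t,i}$.
\end{algorithmic}
\end{algorithm}

Write $\E_t$ for the expectation given everything before the samples of round $t$.

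\begin{lemma}\label{lem:rounds}
The solver stops within $n+1+mAJL$ rounds.
\end{lemma}
\begin{proof}
At most $n$ rounds have $w_t=1$. Every other round except the last has $x_{t,i}(a)=1$ for some $(i,a)$. Such a round adds $\sigma/L$ to the accumulated mass of $(i,a)$, where $\sigma=\sigma_{t,i}(a)$. That mass was below $\sigma$ at the start of the round. This can happen at most $L$ times for each triple $(i,a,\sigma)$.
\end{proof}

\begin{lemma}\label{lem:wealth}
With probability at least $1-\delta/(2HS)$, every expert $e$ of every player $i$ satisfies
\[
\sum_t\big(\E_tz_{t,i}(e)-2\E_tz_{t,i}(e)^2\big)\le\iota+2\log\frac1{X_{1,i}(e)}.
\]
\end{lemma}
\begin{proof}
Fix $i$ and drop it from the notation. Since $|z_t(e)|\le\eta H\le1/2$, all wealths stay positive. By stationarity,
\[
\sum_eX_t(e)z_t(e)=\eta w_t\sum_{a,b}p_t(a)c_t(a,b)\,[y_t(b)-y_t(a)]=0 .
\]
So the total wealth remains $E_0$, and $X_t(e)\le E_0$ always.

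For $|z|\le1/2$ we have $1/(1+z)\le1-z+2z^2$. It follows that
\[
\frac{X_1(e)}{X_{t+1}(e)}\exp\Big(\sum_{\tau\le t}\big(\E_\tau z_\tau(e)-2\E_\tau z_\tau(e)^2\big)\Big)
\]
is a nonnegative supermartingale starting at $1$. Let $\delta_0=\delta/(2mHS)$. By Ville's inequality, it stays below $E_0/(\delta_0X_1(e))$ except with probability $\delta_0X_1(e)/E_0$. On that event the sum is at most $2\log(E_0/X_1(e))+\log(1/\delta_0)$. Take a union bound over experts and players.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stage}]
Each round uses $mA$ samples, so Lemma \ref{lem:rounds} gives the sample bound. Work on the event of Lemma \ref{lem:wealth} and fix a player $i$.

To prove \eqref{eq:cond}, fix $a,b$ and put $d_t=\E_t[y_{t,i}(b)-y_{t,i}(a)]$. In rounds with $\sigma_{t,i}(a)=\sigma$, the expert $(a,b,\sigma)$ has $\E_tz=\eta x_{t,i}(a)d_t$ and $\E_tz^2\le\eta^2H^2x_{t,i}(a)$. Multiplying the bound of Lemma \ref{lem:wealth} by $\sigma/(\eta L)$ gives
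\[
\sum_{t:\,\sigma_{t,i}(a)=\sigma}w_tp_{t,i}(a)\,(d_t-2\eta H^2)\le\frac{\sigma\iota}{\eta L}\le\sigma\eta H^2 .
\]
The final mass of $a$ is $n\mu_i(a)$, so the largest scale it uses is at most $\max\{1/A,\,2n\mu_i(a)\}$. The scales it uses therefore add up to at most $2/A+4n\mu_i(a)$. Summing over them,
\[
\sum_tw_tp_{t,i}(a)\,d_t\le6\eta H^2\,n\mu_i(a)+2\eta H^2/A .
\]
Dividing by $n$ gives \eqref{eq:cond}.

To prove \eqref{eq:fine}, fix $\varphi\in\Phi$. Put $\nu=\varphi\diamond_i\mu$ and $d=q_i(\nu)-q_i(\mu)$, so that $\sum_t\E_tz_{t,i}(\varphi)=\eta nd$. Use Jensen's inequality, $w_t^2\le w_t$, and $(y-y')^2\le2(y-u)^2+2(y'-u)^2$. Simultaneously for all real $u$, these give
\[
\sum_t\E_tz_{t,i}(\varphi)^2\le2\eta^2n\,\big[v_i(\nu)+(q_i(\nu)-u)^2+v_i(\mu)+(q_i(\mu)-u)^2\big].
\]
Take $u=q_i(\mu)$. Lemma \ref{lem:wealth} and the choice of $n$ yield
\[
d\le4\eta\,[v_i(\nu)+v_i(\mu)+d^2]+\eta H .
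\]
If $d\le0$ there is nothing to prove. Otherwise $4\eta d^2\le4\eta Hd\le d/2$, and \eqref{eq:fine} follows.
\end{proof}

\end{document}
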